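# Topology Inference for Network Systems with Unknown Noise: Two-Sided Perspective and Minimax Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inference of the topology matrix of an $n$-node network system from $T$ noisy observations of one trajectory. Given the observation noise variance, Li, He, Chen and Guan obtained the error $O(T^{-1/2})$ for asymptotically stable systems and $O(\sqrt{\log T/T})$ for marginally stable ones. We remove both the logarithm and the need to know the noise. For marginally stable systems, the minimax error is of order $\sqrt{n/T}$ even if the process noise variance and the entire observation noise covariance are unknown. For asymptotically stable systems, it is of order $\sqrt{n/T}+T^{-1/4}$ when two scalar variances are unknown, and it does not tend to zero if the unknown sensor variances may also differ between nodes. The bounds hold once $T$ exceeds a constant multiple of $n$, for every initial state and with no stability margin. For consensus networks of bounded degree, $O(\log n)$ observations suffice.

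## I. Introduction

In a network system (NS), each node updates its state from the states of its neighbors. An outside observer who wants to know the interaction weights usually has one recorded trajectory, measured by imperfect sensors.

Li, He, Chen and Guan [1] proposed a causality-based estimator for this problem, which subtracts the sensor noise variance from the sample covariance. Their main result [1, Theorem 6] gives the spectral-norm error $O(T^{-1/2})$ under asymptotic stability and $O(\sqrt{\log T/T})$ under marginal stability.

***Motivations:*** Three questions remain. First, the theorem does not track the network size and has no matching lower bound, so it is unclear whether marginal stability really has a cost. Second, the estimator needs the exact sensor variance. The usual substitute, a lagged instrument, needs a well-conditioned topology matrix, whereas consensus matrices can be singular. Third, sensors may have unequal or correlated errors, which adds up to $n(n+1)/2$ unknown parameters.

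***Contributions:*** We answer these questions with new estimators and matching lower bounds.

- We construct an estimator that knows neither noise variance and has error $O(\sqrt{n/T}+\min\{\|W\|,\,1/(\|W\|\sqrt T)\})$, where $W$ is the topology matrix. For marginally stable systems this is $O(\sqrt{n/T})$. It covers every non-explosive $W$ of bounded norm, including singular and non-diagonalizable ones.
- On the marginally stable class of [1], we attain the same rate when the observation noise covariance is an arbitrary unknown matrix. For bounded-degree networks with independent sensors, we replace $n$ by $\log n$.
- We determine the minimax error on both stability classes of [1] under four levels of noise knowledge (Table I). Marginal stability is never the harder case, and it is strictly easier when both noises are unknown.

***Organizations:*** Section II reviews earlier work and Section III states the problem. Section IV constructs the estimators, Section V gives their performance, and Section VI treats sparse networks. Section VII concludes. All proofs are in the Appendix.

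## II. Related Work

*Exactly observed states.* Least squares on one trajectory is analyzed in [2], [3], with logarithmic factors at marginal stability. Sharper results for stable systems appear in [4], [5]. Sensor noise makes least squares inconsistent in general. The method of [6] allows sensor noise and marginal stability, but it uses known inputs and recovers the system up to similarity.

*Noisy observations.* Besides [1], the closest results are the following.

- Zhang, Zhang, Liu and Li [7] obtain $\sqrt{n/T}$ up to logarithms for exponentially stable systems, after order $n^3$ observations. Their bias-compensated estimator needs an estimate of the noise covariance. Their instrumental-variable estimator does not, but its bound is inversely proportional to the smallest singular value of $W$.
- Dalle and De Castro [8] prove upper and lower bounds for sparse stationary systems with known sensor variance. Their upper bound diverges as $\|W\|\to1$.
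- Lyu, Kang and Li [9] estimate both variances by a sparse EM algorithm. They assume $\|W\|<1$ and an initialization in a neighborhood where a contraction condition holds.

To our knowledge, the minimax rates with unknown noise levels have not been determined before.

*Origins of the tools.* Conditioning a Markov process on regularly spaced states goes back to Ogawara [10], and Dufour and Torrès [11] developed it for nonstationary autoregressions. Non-causal regression is used for topology learning in [12]. Subtracting a trial noise covariance and testing further moment equations is classical in errors-in-variables identification [13], and corrected Gram matrices are used for sparse regression in [14]. Weak identification of ARMA models near white noise is also well known [15]. The main new steps here are a quantitative identifiability lemma that needs neither invertibility nor a stability margin (Lemma 3), and a scalar test that attains the exact cost of weak identification.

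## III. Preliminaries and Problem Formulation

### A. Graph Basics and Notations

The network has nodes $1,\dots,n$, and $W_{ij}\neq0$ means that node $i$ uses the state of node $j$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|b\|_A^2=b^{\mathsf T}Ab$. For a confidence parameter $\delta\in(0,1/8]$, put

$$
\ell=\log\frac1\delta,\qquad \varepsilon=\sqrt{\frac{n+\ell}{T}},\qquad \eta=\sqrt{\frac{\ell}{T}},\qquad w=\|W\|.
$$

Fix known numbers $K,\kappa\ge1$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $K$ and $\kappa$.

### B. System Model

We observe $y_0,\dots,y_T$, where

$$
x_{t+1}=Wx_t+\theta_t,\qquad y_t=x_t+\upsilon_t. \tag{1}
$$

Define

$$
\begin{aligned}
\mathcal S_a&=\{W:\|W\|<1\},\\
\mathcal S_m&=\{W:\|W\|=1,\ \text{some eigenvalue has modulus }1\},\\
\mathcal S_K&=\{W:\|W\|\le K,\ \text{some eigenvalue has modulus at most }1\}.
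\end{aligned}
$$

The first set is the asymptotically stable class of [1], and the second contains its marginally stable class. The third contains both. It also contains every row-stochastic matrix with column sums at most $K^2$.

**Assumption 1.** The noises $\theta_t\sim N(0,sI)$ and $\upsilon_t\sim N(0,R)$ are mutually independent, with $s>0$ and $0\preceq R\preceq\kappa sI$. The initial state is an arbitrary unknown vector, and $W\in\mathcal S_K$.

The setting of [1] is covered by $K=\kappa=1$ and $R=rI$.

### C. Basic Inference Principles and Problem of Interest

The estimator of [1] is $\Sigma_1(\Sigma_0-rI)^{-1}$, where $\Sigma_0$ and $\Sigma_1$ are the sample covariances at lags zero and one. For unknown $r$, [1, Remark 3] suggests total least squares. That substitute is inconsistent under process noise. For $n=1$ and $0<|W|<1$, its limiting objective is $\Sigma_0-2\Sigma_1z/(1+z^2)$, which is minimized at $z=\operatorname{sign}W$.

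We therefore ask what any estimator can achieve. The *minimax error* over a class of triples $(W,s,R)$ is the infimum of those $e$ for which some estimator satisfies $\Pr\{\|\widehat W-W\|>e\}\le\delta$ for every triple in the class and every $x_0$.

## IV. The Proposed Topology Inference Method

### A. Two-Sided Inference Method

Let $N=\lfloor T/12\rfloor$ and $\tau_i=6N+6(i-1)$. Stack the five observations between consecutive times $\tau_i$:

$$
Y_i=(y_{\tau_i+1};\dots;y_{\tau_i+5}),\qquad M=\frac1N\sum_{i=1}^NY_iY_i^{\mathsf T}.
$$

Let $\widetilde M$ be the same matrix built from the first half of the data, with $\tau_i=6(i-1)$. For a trial covariance $R'$, set

$$
Q(R')=(M-I_5\otimes R')^{-1}.
$$

We view $5n\times5n$ matrices as $5\times5$ arrays of blocks. The indices $\mathcal I=\{2,3,4\}$ are *interior*, and $[A]_{\mathcal I}$ denotes the interior block rows of $A$. Let $\Omega(W)$ be block tridiagonal, with

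$$
\Omega_{jj}=I+W^{\mathsf T}W,\qquad \Omega_{j+1,j}=-W,\qquad \Omega_{j,j+1}=-W^{\mathsf T}.
$$

**Lemma 1 (Concentration of the interior rows).** Let Assumption 1 hold and $T\ge C(n+\ell)$. With probability at least $1-\delta$,

$$
M-I_5\otimes R\succeq\frac{sI}{2(1+K)^2},\qquad \big\|[sQ(R)-\Omega(W)]_{\mathcal I}\big\|\le C\varepsilon,
$$

and the same holds with $\widetilde M$ in place of $M$. Moreover, let $i,j\in\mathcal I$, and let $a,b$ be vectors of norm at most one that depend only on $y_0,\dots,y_{6N}$. With probability at least $1-\delta$,

$$
\big|a^{\mathsf T}(sQ(R)-\Omega(W))_{ij}\,b\big|\le C(\eta+\varepsilon^2). \tag{2}
$$

*Proof.* See Appendix A.

Thus part of the inverse concentrates, although $M$ itself may diverge. The block $Q(R)_{43}$ estimates $-W/s$. The scale $s$ can be read from the last diagonal block.

**Lemma 2 (Process noise level).** Under the same conditions, with probability at least $1-\delta$,

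$$
|s\lambda_{\min}(Q(R)_{55})-1|\le C\varepsilon.
$$

*Proof.* See Appendix B.

The two lemmas suggest the following estimates for a trial covariance $R'$.

- **Two-sided estimator:**
$$
\hat s(R')=1/\lambda_{\min}(Q(R')_{55}),\qquad \widehat W(R')=-\hat s(R')\,Q(R')_{43}. \tag{3}
$$

### B. Modification Design for Unknown Noise

Fix a sufficiently large constant $C_0=C_0(K,\kappa)$. A triple $(W',s',R')$ with $s'>0$ is *admissible* if

$$
\begin{gathered}
\|W'\|\le2K,\qquad 0\preceq R'\preceq2\kappa s'I,\qquad M-I_5\otimes R'\succeq\frac{s'I}{4(1+K)^2},\\
\big\|[s'Q(R')-\Omega(W')]_{\mathcal I}\big\|\le C_0\varepsilon,\qquad |s'\lambda_{\min}(Q(R')_{55})-1|\le C_0\varepsilon.
\end{gathered} \tag{4}
$$

For small $W$ we need a finer test, whose leading fluctuation does not grow with $n$. Let

$$
U=-(\widetilde M^{-1})_{43}\big/\big\|(\widetilde M^{-1})_{43}\big\|.
$$

Take unit vectors $p,q$ with $Uq=p$ and $U^{\mathsf T}p=q$, and define

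$$
\mathcal L(X,Y)=p^{\mathsf T}Xp-q^{\mathsf T}Xq+p^{\mathsf T}YU^{\mathsf T}q.
$$

This functional satisfies

$$
\mathcal L(I,0)=0,\qquad \mathcal L(UU^{\mathsf T},U^2)=1-\|U^{\mathsf T}q\|^2+\|U^{\mathsf T}q\|^2=1. \tag{5}
$$

For a trial variance $\rho$, write $Q'=Q(\rho I)$ and

$$
\Psi(\rho)=\mathcal L\big(Q'_{33}-\hat s(\rho I)\,Q'_{34}Q'_{43},\ Q'_{42}\big).
$$

- **Blind estimator** (for $R=rI$): Consider the grid $\rho=j\varepsilon^2\lambda_{\min}(M)$ with integers $0\le j<\varepsilon^{-2}$. Keep the points at which $(\widehat W(\rho I),\hat s(\rho I),\rho I)$ is admissible. Let $\hat\rho$ minimize $|\Psi|$ among them, and return $\widehat W_b=\widehat W(\hat\rho I)$.

- **Covariance-free estimator** (for arbitrary $R$): If $s$ is known, return any admissible triple with $s'=s$ and $\|W'\|\le1$. If $s$ is unknown, return any admissible triple with $W'\in\mathcal S_m$.

An estimator returns zero if one of its steps is undefined.

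**Remark 1.** The blind estimator performs $O(T/n)$ inversions and spectral decompositions of matrices of size $O(n)$. At the usual cubic cost for each, it takes $O(n^2T)$ operations, the same order as least squares.

### C. Relationships between Different Candidate Models

Given two triples, write $D=R'-R$. The resolvent identity reads

$$
Q(R')-Q(R)=Q(R)(I_5\otimes D)Q(R'). \tag{6}
$$

Accordingly, call the triples *$\xi$-linked* if the $\mathcal I\times\mathcal I$ submatrix of

$$
\frac{\Omega(W')}{s'}-\frac{\Omega(W)}{s}-\frac{\Omega(W)(I_5\otimes D)\Omega(W')}{ss'} \tag{7}
$$

has norm at most $\xi$. This relation is symmetric in the two triples.

**Lemma 3 (Quantitative identifiability).** Let two triples be $\xi$-linked, with $\|W\|$, $\|W'\|$, $\|D\|$, $s^{\pm1}$ and $(s')^{\pm1}$ at most $\Lambda$. The following hold with $C$ depending only on $\Lambda$.

(a) Suppose $D=dI$, and either $|s-s'|\le\Lambda(|d|+\xi)$ or $W\mathbf 1=W'\mathbf 1=\mathbf 1$. Then
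$$
|s-s'-d|+\|s'W'-sW\|+|d|\,\|W\|^2\le C\xi.
$$

(b) If $\|W\|,\|W'\|\le1$, then $\|W'-W\|+\|D\|\le C(|s-s'|+\xi)$.

(c) If $W,W'\in\mathcal S_m$, then $|s-s'|\le C\xi$.

*Proof.* See Appendix C.

By (b), all the ambiguity caused by an unknown covariance matrix is controlled by the single number $s$. By (c), one undamped mode fixes that number.

## V. Inference Performance Analysis: Convergence and Accuracy

**Theorem 1 (Convergence speed and accuracy).** Let Assumption 1 hold and $T\ge C(n+\ell)$. With probability at least $1-\delta$:

(i) If $R$ is known, then $\|\widehat W(R)-W\|\le C\varepsilon$.

(ii) If $R=rI$, with both $r$ and $s$ unknown, then
$$
\|\widehat W_b-W\|\le C\left(\sqrt{\frac{n+\ell}{T}}+\min\left\{\|W\|,\ \frac1{\|W\|}\sqrt{\frac{\ell}{T}}\right\}\right). \tag{8}
$$

*Proof.* See Appendix D.

The right side of (8) is always $O(\varepsilon+\sqrt\eta)$. It is $O(\varepsilon)$ whenever $\|W\|^2\ge\ell/(n+\ell)$, which includes every $W$ with an eigenvalue on the unit circle. For the marginally stable systems of [1, Theorem 6], this removes both the factor $\sqrt{\log T}$ and the knowledge of $r$, with absolute constants.

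**Theorem 2 (Arbitrary unknown noise covariance).** Let Assumption 1 hold and $T\ge C(n+\ell)$. Suppose either that $\|W\|\le1$ and $s$ is known, or that $W\in\mathcal S_m$. With probability at least $1-\delta$, the covariance-free estimator $(\widehat W,\hat s,\widehat R)$ satisfies

$$
\|\widehat W-W\|+\frac{|\hat s-s|+\|\widehat R-R\|}{s}\le C\sqrt{\frac{n+\ell}{T}}.
$$

*Proof.* See Appendix E.

We next show that these rates cannot be improved. For $0<\bar w\le1/2$, let $\mathcal S(\bar w)=\{W:\bar w/2\le\|W\|\le\bar w\}$.

**Theorem 3 (Lower bounds).** Let $T\ge n+\ell$. There is an absolute constant $c>0$ such that:

(i) If $s$ and $R$ are known, the minimax error is at least $c\min\{\bar w,\varepsilon\}$ on $\mathcal S(\bar w)$. For $n\ge2$, it is at least $c\varepsilon$ on $\mathcal S_m$.

(ii) If $R=rI$, with $r\le s$ both unknown, the minimax error on $\mathcal S(\bar w)$ is at least $c\min\{\bar w,\eta/\bar w\}$.

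(iii) If $n\ge2$, and both $s$ and a diagonal $R\preceq sI$ are unknown, the minimax error on $\mathcal S_a$ is at least $1/8$.

*Proof.* See Appendix F.

With two unknown scalar variances, the minimax error on $\mathcal S(\bar w)$ is therefore of order $\min\{\bar w,\ \varepsilon+\eta/\bar w\}$. It is attained by $\widehat W_b$ or by the zero estimator. Taking $\bar w=1/2$ and $\bar w=\sqrt\eta/2$ completes the following table.

**Table I.** Order of the minimax error for $n\ge2$, $T\ge C(n+\ell)$ and $R\preceq\kappa sI$.

| Knowledge of the noise | $W\in\mathcal S_a$ | $W\in\mathcal S_m$ |
|---|---|---|
| $R$ known | $\sqrt{(n+\ell)/T}$ | $\sqrt{(n+\ell)/T}$ |
| $s$ known, $R$ an unknown matrix | $\sqrt{(n+\ell)/T}$ | $\sqrt{(n+\ell)/T}$ |
| $s$ and $r$ unknown, $R=rI$ | $\sqrt{(n+\ell)/T}+(\ell/T)^{1/4}$ | $\sqrt{(n+\ell)/T}$ |
| $s$ unknown, $R$ an unknown matrix | $1$ | $\sqrt{(n+\ell)/T}$ |

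## VI. Extended Discussions

Lemma 3 has no dependence on the dimension, so it remains useful when $T$ is much smaller than $n$. Suppose that $W$ has at most $k$ nonzero entries in each row and each column. Within Assumption 1, consider two classes of such triples:

- $\mathcal P_1$: $W\mathbf 1=\mathbf 1$ and $R=rI$. This covers Laplacian and Metropolis weights on directed graphs.
- $\mathcal P_2$: $W\in\mathcal S_m$ and $R$ is diagonal. This covers doubly stochastic weights with a different sensor at each node.

All variances are unknown. Put $m=(k+1)^2$ and $\varepsilon_k=k\sqrt{\log(n/\delta)/T}$.

- **Sparse estimator:** Return any triple $(W',s',R')$ in the given class such that
$$
\|b\|_M^2\ge\frac{s'\|b\|^2}{2(1+K)^2},\qquad \big|b^{\mathsf T}(M-I_5\otimes R')\omega'_j-b_j\big|\le\frac{C_0\varepsilon_k\|b\|_M}{\sqrt{s'}} \tag{9}
$$
for all $m$-sparse $b\in\mathbb R^{5n}$ and all coordinates $j$ of the interior blocks. Here $\omega'_j$ is column $j$ of $\Omega(W')/s'$.

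**Theorem 4 (Bounded-degree networks).** On either class, if $T\ge Ck^{10}\log(n/\delta)$, then with probability at least $1-\delta$ the sparse estimator satisfies

$$
\|\widehat W-W\|\le Ck^5\sqrt{\frac{\log(n/\delta)}{T}}.
$$

*Proof.* See Appendix G.

Suppose all nonzero weights have magnitude at least $w_{\min}$. For fixed $k$, thresholding at $w_{\min}/2$ then recovers the directed graph exactly from $O(w_{\min}^{-2}\log(n/\delta))$ observations, however slowly the network mixes.

## VII. Conclusions

We determined the minimax error of topology inference from one noisy trajectory under four levels of noise knowledge. Marginal stability costs no logarithm, and it makes the noise parameters unnecessary. On the asymptotically stable class, unknown noise levels add a term $T^{-1/4}$ or destroy identifiability.

The guarantees concern the estimators constructed here, not that of [1]. The proofs use Gaussian noise and an isotropic process covariance, and the dependence on $K$, $\kappa$ and $k$ is not optimized. The estimators of Theorems 2 and 4 solve nonconvex feasibility problems, and we leave their polynomial-time implementation open.

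## Appendix

All estimates of $W$ are invariant under rescaling the observations. We therefore take $s=1$, except in Appendices C and F. Each proof intersects a bounded number of events, and dividing $\delta$ by that number changes only the constants. The condition on $T$ makes $\varepsilon$ smaller than any required constant. We use two published inequalities.

**(F1)** [16, Theorem II.13] If $G$ is a $\nu\times\nu'$ standard Gaussian matrix with $\nu\le\nu'$, then with probability at least $1-2e^{-t}$ all its singular values lie within $\sqrt\nu+\sqrt{2t}$ of $\sqrt{\nu'}$.

**(F2)** [17, Theorem 1] Let the columns of $H$ be predictable, and let the entries of $g$ be adapted and conditionally standard normal. For fixed $V\succ0$, with probability at least $1-\delta$,

$$
\|Hg\|^2_{(V+HH^{\mathsf T})^{-1}}\le\log\det(I+V^{-1}HH^{\mathsf T})+2\ell.
$$

### A. Proof of Lemma 1

Write $\Omega=\Omega(W)$. Condition on $x_{\tau_1},\dots,x_{\tau_{N+1}}$ and on the observations up to time $\tau_1$. By the Markov property, the $N$ state windows are then independent. Window $i$ has a density in $(u_1,\dots,u_5)$ proportional to

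$$
\exp\Big(-\frac12\sum_{j=0}^5\|u_{j+1}-Wu_j\|^2\Big),\qquad u_0=x_{\tau_i},\quad u_6=x_{\tau_{i+1}}.
$$

Its law is thus $N(\mu_i,\Omega^{-1})$, where

$$
\Omega\mu_i=(Wu_0;0;0;0;W^{\mathsf T}u_6),\qquad 0\prec\Omega\preceq(1+K)^2I.
$$

Let $\mu=[\mu_1,\dots,\mu_N]$ and $\bar M=\Omega^{-1}+\mu\mu^{\mathsf T}/N\succeq(1+K)^{-2}I$. The Woodbury formula gives

$$
\bar M^{-1}=\Omega-\Omega\mu(NI+\mu^{\mathsf T}\Omega\mu)^{-1}\mu^{\mathsf T}\Omega.
$$

The interior rows of $\Omega\mu$ vanish, so

$$
[\bar M^{-1}]_{\mathcal I}=[\Omega]_{\mathcal I}. \tag{10}
$$

Next, $[Y_1,\dots,Y_N]=\mu+\Gamma^{1/2}G$, where $\Gamma=\Omega^{-1}+I_5\otimes R$ and $G$ is standard Gaussian. Put $A_1=\bar M^{-1/2}\Gamma^{1/2}$ and $A_2=\bar M^{-1/2}\mu/\sqrt N$. Then $\|A_1\|\le C$, $\|A_2\|\le1$, and

$$
\begin{aligned}
\Xi&:=\bar M^{-1/2}(M-I_5\otimes R)\bar M^{-1/2}-I\\
&=A_1\Big(\frac{GG^{\mathsf T}}N-I\Big)A_1^{\mathsf T}+\frac{A_1GA_2^{\mathsf T}+A_2G^{\mathsf T}A_1^{\mathsf T}}{\sqrt N}.
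\end{aligned}
$$

Let $\mathcal V$ be a subspace of dimension $\nu$ that is fixed under the conditioning. Compressing $\Xi$ to $\mathcal V$ replaces $A_1,A_2$ by matrices of rank at most $\nu$. By rotation invariance, the two terms then involve standard Gaussian matrices of sizes at most $\nu\times N$ and $\nu\times\nu$. Hence, for $t\ge1$ and $\nu+t\le N$, (F1) gives with probability at least $1-e^{-t}$

$$
|a^{\mathsf T}\Xi b|\le C\sqrt{\frac{\nu+t}{T}}\,\|a\|\|b\|\qquad\text{for all }a,b\in\mathcal V. \tag{11}
$$

Taking $\mathcal V=\mathbb R^{5n}$ gives $\|\Xi\|\le C\varepsilon\le1/2$. Therefore $M-I_5\otimes R\succeq\bar M/2$ and

$$
Q(R)=\bar M^{-1}-\bar M^{-1/2}\Xi\bar M^{-1/2}+O(\varepsilon^2)=\bar M^{-1}+O(\varepsilon). \tag{12}
$$

With (10), this proves the first assertion. The same argument applies to $\widetilde M$.

For (2), embed $a,b$ in blocks $i,j$. Apply (11) to the span of $\bar M^{-1/2}a$ and $\bar M^{-1/2}b$, and use (10) and the first equality in (12). ∎

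### B. Proof of Lemma 2

*Part 1: Reduction to one direction.* Let $M_x$ be the matrix $M$ built from the states. The matrix $\bar M$ does not depend on $R$, so Appendix A with $R=0$ gives $M_x\succeq cI$ and $M_x^{-1}=Q(R)+O(\varepsilon)$.

Let $Z\in\mathbb R^{4n\times N}$ contain the first four states of each window, and let $\Pi$ be the projection onto its row space. Let $\Theta$ have columns $\theta_{\tau_i+4}$. The Schur complement formula gives

$$
S:=\big((M_x^{-1})_{55}\big)^{-1}=\Theta(I-\Pi)\Theta^{\mathsf T}/N.
$$

It suffices to prove $\lambda_{\max}(S)=1+O(\varepsilon)$. By (F1), $\Theta\Theta^{\mathsf T}/N=I+O(\varepsilon)$. This gives the upper bound. For the lower bound, it is enough to find a unit vector $u$ such that $g=\Theta^{\mathsf T}u$ satisfies

$$
\|\Pi g\|^2\le C\varepsilon N. \tag{13}
$$

*Part 2: Decomposition of the regressors.* An eigenvalue of modulus at most one gives a real invariant subspace $\mathcal U$ of $W$ of dimension one or two. The Schur form of the restriction shows that $\|W^j|_{\mathcal U}\|\le1+Kj$. Fix a unit vector $u\in\mathcal U$.

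Split $\theta_t=\theta_t^{\parallel}+\theta_t^{\perp}$ along $\mathcal U$ and $\mathcal U^\perp$. In this part and the next, condition only on $x_{\tau_1}$ and on all $\theta_t^\perp$ with $t\ge\tau_1$.

Divide the windows into consecutive groups of $L=\lceil\varepsilon^{-2}\rceil$, the last possibly shorter. There are at most $n+\ell+1$ groups. In a group starting at time $t_0$,

$$
x_t=\bar x_t+W^{t-t_0}\chi+\zeta_t,\qquad \zeta_t=\sum_{j=t_0}^{t-1}W^{t-1-j}\theta_j^{\parallel}.
$$

Here $\bar x_t$ is fixed under the conditioning, and $\chi\in\mathcal U$ collects the effect of $\theta^\parallel$ in earlier groups.

Let $Z_\zeta$ be the contribution of $\zeta$ to $Z$. Within a group, each row of the contribution of $\chi$ is a linear combination of the at most four entries of $W^{\tau_i-t_0}|_{\mathcal U}$, viewed as sequences in $i$. Hence all rows of $Z-Z_\zeta$ lie in a fixed subspace of $\mathbb R^N$ of dimension at most $4n+4(n+\ell+1)$. Let the rows of $H_0$ be an orthonormal basis of this subspace.

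By Young's convolution inequality and (F1), with probability at least $1-\delta$,

$$
\|Z_\zeta\|_F\le\sum_{j<6L}(1+Kj)\Big(\sum_{t=\tau_1}^{\tau_{N+1}-1}\|\theta_t^\parallel\|^2\Big)^{1/2}\le CL^2\sqrt N.
$$

Thus $H=[H_0;\,Z_\zeta/\sqrt N]$ has $O(n+\ell)$ rows and norm $O(L^2)$.

*Part 3: The martingale bound.* Column $i$ of $H$ depends on $\theta_t^\parallel$ only for $t\le\tau_i+3$, whereas $g_i=u^{\mathsf T}\theta^\parallel_{\tau_i+4}$. So (F2) applies with $V=L^{-4}I$ and gives

$$
\|Hg\|^2_{(V+HH^{\mathsf T})^{-1}}\le C(n+\ell)\log L.
$$

Intersect the events obtained so far. Since $ZZ^{\mathsf T}\succeq cNI$, we have $\Pi g=Z^{\mathsf T}b$ with $\|b\|\le C\|\Pi g\|/\sqrt N$. Write $(Z-Z_\zeta)^{\mathsf T}b=H_0^{\mathsf T}b_0$. Then

$$
\|b_0\|=\|\Pi g-Z_\zeta^{\mathsf T}b\|\le CL^2\|\Pi g\|.
$$

The vector $f=(b_0;\sqrt N\,b)$ therefore satisfies $H^{\mathsf T}f=\Pi g$ and $\|f\|_{V+HH^{\mathsf T}}\le C\|\Pi g\|$. By Cauchy–Schwarz,

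$$
\|\Pi g\|^2=f^{\mathsf T}Hg\le C\|\Pi g\|\sqrt{(n+\ell)\log L}.
$$

Hence $\|\Pi g\|^2/N\le C\varepsilon^2\log(1/\varepsilon)\le C\varepsilon$, which is (13). ∎

### C. Proof of Lemma 3

Write $X\equiv Y$ for $\|X-Y\|\le C\xi$. All quantities are bounded in terms of $\Lambda$, so we may assume that $\xi$ is small. Put

$$
\sigma=s-s',\qquad F=D+WDW'^{\mathsf T},\qquad E=\sigma I-F,
$$

and let $P=I+W^{\mathsf T}W$ and $P'=I+W'^{\mathsf T}W'$. Exchanging the triples maps $(D,\sigma,E)$ to $(-D,-\sigma,-E^{\mathsf T})$.

*Part 1: Basic relations.* Blocks $(4,2)$ and $(2,4)$ of (7) give

$$
WDW'\equiv0,\qquad W'DW\equiv0. \tag{14}
$$

Blocks $(3,2)$, $(2,3)$ and $(3,3)$, simplified by (14), give

$$
\begin{aligned}
sW'-s'W&\equiv PDW'+WDP'\equiv WD+FW',\\
sW'^{\mathsf T}-s'W^{\mathsf T}&\equiv PDW'^{\mathsf T}+W^{\mathsf T}DP'\equiv DW'^{\mathsf T}+W^{\mathsf T}F,\\
sP'-s'P&\equiv PDP'+WDW'^{\mathsf T}+W^{\mathsf T}DW'\\
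&=F+W^{\mathsf T}FW'+W^{\mathsf T}WD+DW'^{\mathsf T}W'.
\end{aligned} \tag{15}
$$

The first two relations rearrange to

$$
s'(W'-W)\equiv WD-EW',\qquad s(W'-W)\equiv W'D-E^{\mathsf T}W. \tag{16}
$$

In (15), multiply the first relation by $W^{\mathsf T}$ on the left and the second by $W'$ on the right. Subtracting both from the third gives $\sigma(I-W^{\mathsf T}W')\equiv F-W^{\mathsf T}FW'$, that is,

$$
E\equiv W^{\mathsf T}EW'. \tag{17}
$$

*Part 2: Proof of (a).* If $W\mathbf 1=W'\mathbf 1=\mathbf 1$, apply the first relation in (15) to $\mathbf 1/\sqrt n$ to get $|\sigma|\le C(|d|+\xi)$. So under either hypothesis, $E=(\sigma-d)I-dWW'^{\mathsf T}$ has norm at most $C(|d|+\xi)$.

Multiply the first relation in (16) by $dW$ on the left and use (14). This gives

$$
dW^2(s'I+dP')\equiv0.
$$

If $d\ge0$, then $s'I+dP'\succeq s'I$, so $dW^2\equiv0$. If $d<0$, exchanging the triples gives $dW'^2\equiv0$. In both cases, two applications of (17) yield

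$$
\|E\|\le C\xi+C(|d|+\xi)\|W^2\|\|W'^2\|\le C\xi.
$$

Now $(\sigma-d)W'=W'E+(dW'W)W'^{\mathsf T}$ has norm at most $C\xi\|W'\|$. Hence $\sigma\equiv d$ if $W'\ne0$. If $W'=0$, the same follows directly from $E\equiv0$.

Consequently $dWW'^{\mathsf T}\equiv0$, and (16) gives $s'W'\equiv(s'+d)W\equiv sW$. Together these give $dWW^{\mathsf T}\equiv0$, which completes (a).

*Part 3: Proof of (b).* We first bound $D$ in terms of $f=\|F\|+\xi$. Put $J=W^2DW'^{\mathsf T}$. Since $JW'=WFW'-WDW'$, we have $\|JW'\|\le Cf$. Therefore

$$
\|J\|^2=\|JW'D(W^2)^{\mathsf T}\|\le Cf\|D\|.
$$

The identity $D=F-WFW'^{\mathsf T}+JW'^{\mathsf T}$ now gives $\|D\|\le2f+\sqrt{Cf\|D\|}$. Thus

$$
\|D\|\le Cf\le C(\|E\|+|\sigma|+\xi). \tag{18}
$$

We next show that $e=\|E\|$ is at most $C(|\sigma|+\xi)$. We may assume $e\ge|\sigma|+\xi$ and $e>0$, so that $\|D\|\le Ce$. Choose unit vectors with $u_0^{\mathsf T}Eu'_0=e$, and put $u_j=W^ju_0$ and $u'_j=W'^ju'_0$.

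By (17), $u_j^{\mathsf T}Eu'_j\ge e-C\xi$ for $j\le3$. So all these vectors have norms in $[1-C\xi/e,\,1]$. Since $0\preceq I-W^{\mathsf T}W\preceq I$, for $j\le2$ we get

$$
\|u_j-W^{\mathsf T}u_{j+1}\|^2\le\|u_j\|^2-\|u_{j+1}\|^2\le C\xi/e,
$$

and likewise for the primed vectors. Using (14), for $j=1,2$,

$$
u_j^{\mathsf T}Du'_j=u_{j+1}^{\mathsf T}WDW'u'_{j-1}+O(\sqrt{\xi e})=O(\sqrt{\xi e}).
$$

Also $u_2^{\mathsf T}WDW'^{\mathsf T}u'_2=u_1^{\mathsf T}Du'_1+O(\sqrt{\xi e})$. The definition of $E$ now gives

$$
e-C\xi\le u_2^{\mathsf T}Eu'_2\le|\sigma|+C\sqrt{\xi e}.
$$

Hence $e\le C(|\sigma|+\xi)$. Part (b) follows from (18) and (16).

*Part 4: Proof of (c).* Take a complex unit vector $u$ with $Wu=\lambda u$ and $|\lambda|=1$. Since $\|W\|=1$, equality in Cauchy–Schwarz gives $W^{\mathsf T}u=\bar\lambda u$. By (14),

$$
W'Du\equiv0,\qquad W'^{\mathsf T}Du\equiv0,\qquad E^{\mathsf T}u\equiv\sigma u-Du.
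$$

The second relation in (16) then gives

$$
sW'u\equiv\lambda(s'u+Du). \tag{19}
$$

Put $z=\bar\lambda u^*W'u$, so that $sz\equiv s'+u^*Du$. Evaluating the transpose of (17) at $u$ gives $\sigma\bar z\equiv\sigma-u^*Du$. The right side is real, so the same holds with $z$ in place of $\bar z$. Adding the two relations gives $(s+\sigma)z\equiv s$. Thus $\|W'u\|\ge|z|\ge c$.

Applying $W'$ to (19) gives $sW'(W'u)\equiv\lambda s'W'u$. Because $\|W'\|\le1$ and $\|W'u\|\ge c$, this implies $s'\le s+C\xi$. Exchanging the triples gives $s\le s'+C\xi$. ∎

### D. Proof of Theorem 1

Work on the events of Lemmas 1 and 2, and write $Q=Q(R)$. Statement (i) follows at once from (3).

*Part 1: Admissible triples.* This part allows arbitrary $R$. The true triple is admissible if $C_0$ is large. Since $\|Q\|\ge1/2$, we also have $c\le\lambda_{\min}(M)\le2+\kappa$.

Take any admissible triple and write $Q'=Q(R')$. By (4), $1/(2s')\le\|Q'\|\le C/s'$, and so

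$$
cs'\le\lambda_{\min}(M)\le\|Q'\|^{-1}+\|R'\|\le(2+2\kappa)s'.
$$

Hence $c\le s'\le C$, and $\|Q'\|,\|D\|\le C$.

The $\mathcal I\times\mathcal I$ part of (6) involves only interior rows and columns of the symmetric matrices $Q$ and $Q'$. By (4), the triple is therefore $C\varepsilon$-linked to the true one. Moreover, (4), (6) and Weyl's inequality give $|s'-1|\le C(\|D\|+\varepsilon)$.

*Part 2: A first bound.* Now let $R=rI$. Since $r<\lambda_{\min}(M)\le2+\kappa$, there is a grid point $\rho_0$ with $0\le r-\rho_0\le(2+\kappa)\varepsilon^2$. Then $0\prec Q(\rho_0I)\preceq Q$, and (6) gives

$$
Q(\rho_0I)=Q+O(\varepsilon^2),\qquad \hat s(\rho_0I)=1+O(\varepsilon),\qquad \widehat W(\rho_0I)=W+O(\varepsilon). \tag{20}
$$

These constants do not depend on $C_0$. So $\rho_0$ is kept if $C_0$ is large, and $\hat\rho$ exists.

Let $(W',s',\hat\rho I)$ be the selected triple and $d=\hat\rho-r$. Lemma 3(a) gives

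$$
s'=1-d+O(\varepsilon),\qquad s'W'=W+O(\varepsilon),\qquad |d|w^2\le C\varepsilon. \tag{21}
$$

In particular, $\|W'-W\|\le C(\varepsilon+|d|w)$. Since $|d|\le C$, it remains to prove

$$
|d|w\le C(\varepsilon+\eta/w). \tag{22}
$$

Let $\gamma>0$ be a small constant, chosen below. If $w\le\varepsilon/\gamma$, then (22) follows from $|d|\le C$. If $w\ge\gamma$, it follows from (21). We may thus assume

$$
\varepsilon\le\gamma w,\qquad w\le\gamma.
$$

The implied constants below do not depend on $\gamma$.

*Part 3: The test direction.* Put $\widetilde Q=(\widetilde M-rI)^{-1}$ and $\widetilde B=\widetilde Q-I$. We have the exact identity

$$
\widetilde M^{-1}=\widetilde Q(I+r\widetilde Q)^{-1}=\frac{I}{1+r}+\frac{\widetilde B-r\widetilde B(I+r\widetilde Q)^{-1}\widetilde B}{(1+r)^2}.
$$

By Lemma 1, the interior rows and columns of $\widetilde B$ are $O(w)$. Hence

$$
-(1+r)^2(\widetilde M^{-1})_{43}=W+O(\varepsilon+w^2),
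$$

and so $U=W/w+O(\gamma)$. By (5), for small $\gamma$,

$$
\mathcal L(WW^{\mathsf T},W^2)\ge w^2/2. \tag{23}
$$

*Part 4: The test at the true variance.* Let $\Delta=Q-\Omega(W)$. Then $Q_{42}=\Delta_{42}$ and

$$
Q_{33}-Q_{34}Q_{43}=I+\Delta_{33}+W^{\mathsf T}\Delta_{43}+\Delta_{34}W+O(\varepsilon^2).
$$

The vectors $p$, $q$, $Wp$, $Wq$ and $U^{\mathsf T}q$ have norm at most one and depend only on the first half of the data. A bounded number of applications of (2) therefore gives

$$
\Psi_*:=\mathcal L(Q_{33}-Q_{34}Q_{43},\,Q_{42})=O(\eta+\varepsilon^2).
$$

By (20) and the choice of $\hat\rho$,

$$
|\Psi(\hat\rho)|\le|\Psi(\rho_0)|\le C(\eta+\varepsilon^2+\varepsilon w^2). \tag{24}
$$

*Part 5: The test at the selected variance.* Put

$$
a=1/s',\qquad \alpha=1-d,\qquad \beta=1+da,\qquad B=Q-I,\qquad B'=Q'-aI.
$$

Identity (6) becomes

$$
\alpha B'=\beta B+dBB'+\tau I \tag{25}
$$

for a scalar $\tau$. By (21), $s'/\alpha=1+O(\varepsilon)$ and $\beta=a+O(\varepsilon)$. Hence

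$$
\beta^2=\beta+da\beta=\beta+da^2+O(\varepsilon).
$$

Let $\mathcal T$ be the off-diagonal block part of $\Omega(W)$. By (4) and (21),

$$
[B]_{\mathcal I}=[\mathcal T]_{\mathcal I}+O(\gamma w),\qquad [B']_{\mathcal I}=a^2[\mathcal T]_{\mathcal I}+O(\gamma w).
$$

Thus $(BB')_{ij}=a^2(\mathcal T^2)_{ij}+O(\gamma w^2)$ for $i,j\in\mathcal I$. Write $h=\gamma|d|w^2+\varepsilon w^2$. Three blocks of (25) now read

$$
\begin{aligned}
\alpha B'_{42}&=\beta B_{42}+da^2W^2+O(h),\\
\alpha B'_{33}&=\beta B_{33}+da^2(WW^{\mathsf T}+W^{\mathsf T}W)+\tau I+O(h),\\
\alpha B'_{43}&=\beta B_{43}+O(h).
\end{aligned}
$$

Since $B_{34}B_{43}=W^{\mathsf T}W+O(\gamma w^2)$, the last line implies

$$
\alpha s'B'_{34}B'_{43}=\beta^2B_{34}B_{43}+O(h)=\beta B_{34}B_{43}+da^2W^{\mathsf T}W+O(h).
$$

Substitute these expressions into $\Psi$. The terms $da^2W^{\mathsf T}W$ cancel, and multiples of $I$ in the first argument vanish by (5). We obtain

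$$
\alpha\Psi(\hat\rho)=\beta\Psi_*+da^2\mathcal L(WW^{\mathsf T},W^2)+O(h).
$$

By (23) and (24),

$$
|d|w^2\le C(\eta+\varepsilon^2+\varepsilon w^2)+C\gamma|d|w^2.
$$

Choose $\gamma$ small enough to absorb the last term. Dividing by $w$ and using $\varepsilon\le w\le1$ proves (22). ∎

### E. Proof of Theorem 2

By Part 1 of Appendix D, the true triple is an allowed output, and every allowed output is $C\varepsilon$-linked to it with bounded parameters. If $s$ is known, then $s'=s$. Otherwise, Lemma 3(c) gives $|s'-s|\le C\varepsilon$. Lemma 3(b) completes the proof in both cases. ∎

### F. Proof of Theorem 3

We use two standard testing bounds [18, Chapter 2].

- If two laws have Kullback–Leibler (KL) divergence at most $\ell/4$, every test errs under one of them with probability at least $e^{-\ell/4}/4>\delta$.
- If $2^n$ laws with $n\ge4$ have pairwise divergences at most $(n\log2)/4$, every test errs under one of them with probability at least $1/2$ (Fano's inequality).

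In both cases, the minimax error is at least half the smallest distance between the corresponding matrices.

*Part 1: Proof of (i).* Let $x_0=0$, and let $e_j$ denote the coordinate vectors. For $\|u\|\le1$ and $0<b\le\bar w/4$, put

$$
W_u=(\tfrac34\bar w\,e_1+bu)\,e_1^{\mathsf T}\in\mathcal S(\bar w).
$$

Here $\mathbb E x_tx_t^{\mathsf T}\preceq\frac43sI$. The divergence between the observation laws is at most that between the state laws, which is

$$
\frac1{2s}\sum_{t<T}\mathbb E\|(W_u-W_{u'})x_t\|^2\le3Tb^2.
$$

Taking $u=\pm e_1$ gives the lower bound $c\min\{\bar w,\eta\}$. The unit ball contains $2^n$ points at mutual distance at least $1/2$, and these give $c\min\{\bar w,\sqrt{n/T}\}$ for $n\ge4$. For $n<4$ we have $\varepsilon\le2\eta$. This proves the bound on $\mathcal S(\bar w)$.

For $\mathcal S_m$, use $\operatorname{diag}(1,W_u)$, with $W_u$ of size $n-1$ and $\bar w=1/2$.

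*Part 2: Proof of (ii).* A guarantee for every $x_0$ also holds when $x_0$ is drawn independently from the stationary law. We may therefore compare stationary processes. For $s\in[1,2]$, take

$$
r=2-s,\qquad W=z\,e_1e_1^{\mathsf T},\qquad z=\bar w/s.
$$

For every $s$, coordinates $2,\dots,n$ of $y$ are white noise of variance $2$, independent of the first coordinate. The first has spectral density

$$
f_s(\phi)=s\,g_\phi(z)+2-s\ge\tfrac49,\qquad g_\phi(z)=|1-ze^{i\phi}|^{-2}.
$$

We have $g_\phi(0)=1$, and $g_\phi''$ is bounded on $[0,1/2]$ uniformly in $\phi$. Taylor's theorem gives

$$
\partial_sf_s=g_\phi(z)-zg_\phi'(z)-1=O(\bar w^2).
$$

The Toeplitz covariance matrices $\Gamma_s$ of the first coordinate thus satisfy $\Gamma_s\succeq\frac49I$ and $\|\Gamma_s-\Gamma_1\|\le C\bar w^2(s-1)$. The sum of the two KL divergences is

$$
\tfrac12\operatorname{tr}\big[(\Gamma_s-\Gamma_1)(\Gamma_1^{-1}-\Gamma_s^{-1})\big]\le CT\bar w^4(s-1)^2.
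$$

This is at most $\ell/4$ for $s-1=c\min\{1,\eta/\bar w^2\}$. The two topology matrices are at distance at least $\bar w(s-1)/2$, which proves (ii).

*Part 3: Proof of (iii).* Consider the triples

$$
(\tfrac12e_2e_1^{\mathsf T},\,1,\,I)\qquad\text{and}\qquad(\tfrac14e_2e_1^{\mathsf T},\,2,\,\tfrac18e_2e_2^{\mathsf T}).
$$

Both stationary observation processes have covariance $2I+\frac14e_2e_2^{\mathsf T}$ at lag zero, $\frac12e_2e_1^{\mathsf T}$ at lag one, and zero at larger lags. They are centered Gaussian, so their laws coincide. The topology matrices are at distance $1/4$. ∎

### G. Proof of Theorem 4

For each triple in the class, the columns of $\Omega(W')$ have at most $1+k^2+2k=m$ nonzero entries. Let $\omega_j$ be the columns of the true $\Omega(W)$.

*Part 1: The true triple is feasible.* For each coordinate set $S$ of size $\min\{2m,5n\}$, apply (11) to $\mathcal V=\bar M^{1/2}\mathbb R^S$ with $t=2m\log(5n)+\ell$. By a union bound, with probability at least $1-\delta$, all $m$-sparse $a,b$ satisfy

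$$
|a^{\mathsf T}(M-I_5\otimes R-\bar M)b|\le C\varepsilon_k\|a\|_{\bar M}\|b\|_{\bar M}.
$$

In particular, $\|b\|_M^2\ge\|b\|_{\bar M}^2/2\ge\|b\|^2/(2(1+K)^2)$. For interior $j$, (10) gives $\bar M\omega_j=e_j$ and $\|\omega_j\|_{\bar M}^2=(\omega_j)_j\le1+K^2$. Hence the true triple satisfies (9) when $C_0$ is large.

*Part 2: Every feasible triple is accurate.* Taking $b=\omega'_j$ in the second constraint of (9) gives

$$
\|\omega'_j\|_M^2\le C/s'+C_0\varepsilon_k\|\omega'_j\|_M/\sqrt{s'}.
$$

So $\|\omega'_j\|_M^2\le C/s'$, and similarly $\|\omega_j\|_M^2\le C$. Also $\|\omega'_j\|\ge1/s'$ and $\|\omega_j\|\ge1$. Applying each triple's first constraint to the other triple's column gives $c\le s'\le C$.

For interior coordinates $i,j$, the second constraints now give

$$
\begin{aligned}
\omega_i^{\mathsf T}(M-I_5\otimes R')\omega'_j&=(\omega_i)_j+O(\varepsilon_k),\\
\omega_i^{\mathsf T}(M-I_5\otimes R)\omega'_j&=(\omega'_j)_i+O(\varepsilon_k).
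\end{aligned}
$$

Subtracting shows that every interior entry of (7) is $O(\varepsilon_k)$. Since $D$ is diagonal, (7) has at most $3m^2$ nonzero entries in each row and column. The triples are therefore $\xi$-linked with

$$
\xi=Cm^2\varepsilon_k\le Ck^5\sqrt{\log(n/\delta)/T}.
$$

On $\mathcal P_1$ we have $\|W\|\ge1$, so Lemma 3(a) gives $|d|\le C\xi$ and then $\|W'-W\|\le C\xi$. On $\mathcal P_2$, Lemma 3(b) and (c) give the same bound. ∎

## References

[1] Y. Li, J. He, C. Chen and X. Guan, "Topology inference for network systems: Causality perspective and non-asymptotic performance," arXiv:2106.01031.

[2] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," *COLT*, 2018.

[3] T. Sarkar and A. Rakhlin, "Near optimal finite time identification of arbitrary linear dynamical systems," *ICML*, 2019.

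[4] Y. Jedra and A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," *IEEE CDC*, 2020.

[5] Y. Zhou and S. Tu, "CLT-optimal parameter error bounds for linear system identification," arXiv:2604.21270.

[6] A. Bakshi, A. Liu, A. Moitra and M. Yau, "A new approach to learning linear dynamical systems," *STOC*, 2023.

[7] Y. Zhang, X. Zhang, J. Liu and N. Li, "Sample efficient algorithms for linear system identification under noisy observations," arXiv:2504.09057.

[8] G. Dalle and Y. De Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327.

[9] X. Lyu, J. Kang and L. Li, "Statistical inference for high-dimensional vector autoregression with measurement error," arXiv:2009.08011.

[10] M. Ogawara, "A note on the test of serial correlation coefficients," *Ann. Math. Statist.*, vol. 22, 1951.

[11] J.-M. Dufour and O. Torrès, "Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes," *J. Econometrics*, vol. 99, 2000.

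[12] H. Doddi, D. Deka, S. Talukdar and M. Salapaka, "Efficient and passive learning of networked dynamical systems driven by non-white exogenous inputs," arXiv:2110.00852.

[13] T. Söderström, "Errors-in-variables methods in system identification," *Automatica*, vol. 43, 2007.

[14] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Ann. Statist.*, vol. 40, 2012.

[15] D. W. K. Andrews and X. Cheng, "Estimation and inference with weak, semi-strong, and strong identification," *Econometrica*, vol. 80, 2012.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
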